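# Gap-Free Logarithmic Regret for REINFORCE using Scale Invariant Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

REINFORCE with a constant step size is the basic gradient method for multi-armed bandits. With the softmax policy, however, its regret is logarithmic only when the step size is tuned to the unknown reward gap $\Delta$. This raises a question: *can one constant step size give logarithmic regret without knowledge of the gaps?* We show that it can, by changing the policy and leaving the update rule as it is. For $K$ arms we construct two scale invariant policies with $2K$ parameters each.

1. The first has regret $O(\sum_a \log T/\Delta_a+K^3/\Delta)$. The leading term matches the Lai–Robbins lower bound up to an absolute constant.
2. The second has regret $O(K\log^2T/\Delta)$ on stochastic rewards and, simultaneously, $O(\sqrt{KT}\log K)$ on adversarial rewards.

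Neither policy uses the gaps or the horizon $T$. There is no regularizer, clipping or optimizer state, and every update is an unbiased policy gradient. Both policies sample a few auxiliary variables that the environment ignores. The scores of these variables have mean zero but increase the parameter norms, which provides both exploration and step size decay.

## 1 Introduction

REINFORCE (Williams, 1992) samples from a policy and moves the parameters along the score of the sample, weighted by its reward. It keeps no counts, confidence intervals or schedules. Even on bandits, this simplicity appears to be costly, as the following informal calculation shows.

> **Example 1.1.** Take two arms with gap $\Delta$, the softmax policy and step size $\eta$. The logit difference has drift of order $\eta\Delta\pi_1\pi_2$ and variance of order $\eta^2\pi_1\pi_2$. It therefore reaches level $-y$ with probability about $e^{-c\Delta y/\eta}$, and then needs about $e^y$ rounds to return. Taking $y=\log T$ suggests polynomial regret whenever $\eta\gg\Delta$.

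Baudry et al. (2025) proved that this threshold is real, so every fixed step size fails on some instance. With more arms, even knowing the gaps does not seem to be enough. In a diffusion approximation, Lattimore (2026a) found instances that force $\eta=O(\Delta^2)$, and concluded that no step size brings softmax close to the lower bound of Lai and Robbins (1985). These results leave open whether the obstacle is the algorithm or the policy:

*Is there a policy on which REINFORCE, with a constant step size chosen without knowledge of the instance, has regret of the Lai–Robbins order? Can such an algorithm also withstand adversarial rewards?*

We answer the first question affirmatively. We answer the second at the price of a weaker, $\log^2T$ stochastic bound. The mechanism is elementary.

> **Example 1.2.** Suppose the weight of an arm is a power of $\|v\|$, with $v\in\mathbb R^2$. Add $\pm\epsilon v^\perp/\|v\|^2$ to $v$ with a fair sign. This perturbation has mean zero, so it does not bias a stochastic gradient. Yet it increases $\|v\|^2$ by exactly $\epsilon^2/\|v\|^2$. The increase is largest for arms of small weight, and $\|v\|^4$ approximately counts the perturbations.

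Our construction has three ingredients.

1. *A scale invariant policy.* The total parameter norm then acts as an inverse step size, and it changes only through the squared length of the updates.
2. *A noisy angle as an auxiliary output.* Its REINFORCE score is the perturbation of Example 1.2.
3. *Noisy probabilities as further outputs.* They control the strength of the perturbation. They belong to the policy's likelihood, and we differentiate through all of them.

Our contributions are as follows.

- In Section 3 we define the two policies. They depend only on $K$.
- In Section 4.2 we prove regret $O(\sum_a\log T/\Delta_a+K^3/\Delta)$ for the first. To our knowledge, this is the first bound of the Lai–Robbins order for unbiased policy gradient with an instance-independent constant step size.
- In Section 4.3 we prove a best-of-both-worlds bound for the second, which also covers corrupted rewards. Its stochastic regret is $O(K\log^2T/\Delta)$. The best general bound we know for softmax is $O(K\log K\,\Delta_{\max}\log^2T/\Delta^2)$, and it requires knowing the gaps and the horizon (Lattimore, 2026b).

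## 2 Related Work & Background

**Policy gradient for bandits.** Mei et al. (2023, 2024) showed that softmax REINFORCE converges almost surely, first for small and then for arbitrary constant step sizes. Almost sure convergence does not control the expected regret. Baudry et al. (2025) obtained regret $O(K^2\log T/\Delta)$ for equal gaps with $\eta\asymp\Delta/K$, and Lattimore (2026b) treated general gaps. Other work changes the objective or the update. Cesani et al. (2026) add a log-barrier. Labbi et al. (2026) pair new parameterizations with matching regularizers. Walton and Denisov (2023) use preconditioned steps with state-dependent rates. Chung et al. (2021) observed that a baseline can change exploration without changing the expected gradient. Our action probabilities are a block version of the escort transform of Mei et al. (2020).

**Best of both worlds.** Bubeck and Slivkins (2012) introduced this problem. Tsallis-INF (Zimmert and Seldin, 2021) attains the optimal rates in both regimes, using an explicit regularizer and schedule. We do not improve those rates; our question is what constant-step stochastic gradient ascent can do. We use three ideas from this literature: the self-bounding argument (Wei and Luo, 2018; Zimmert and Seldin, 2021), a bias towards rarely played arms (Auer et al., 2002), and a learning rate that decays faster when the policy is concentrated (Ito et al., 2022). Here the last two have to be produced by the variance of the gradient.

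**Scale invariance and noise.** On a scale invariant objective, gradient steps increase the norm by Pythagoras' theorem and thereby tune their own rate (Arora et al., 2019). Li et al. (2022) use this recursion to let plain SGD replace adaptive optimizers. Lemma 4.1 is a blockwise form of it. The relation between squared parameters and exponential weights appears in Amid and Warmuth (2020), and drift caused by gradient noise is studied by Blanc et al. (2020).

### 2.1 Preliminary

There are $K\ge2$ arms. In round $t$ the environment chooses $r_t\in[0,1]^K$, and the learner plays $A_t$ and observes $r_t(A_t)$. The vector $r_t$ may depend on the past. Given the past, it is independent of the learner's sampling in round $t$. We write $\mathbb E_t$ for expectation given the past, $\mu_t=\mathbb E_tr_t$, and $\pi_t$ for the conditional law of $A_t$. The regret against a fixed arm $*$ is

$$R_T(*)=\mathbb E\sum_{t=1}^T\big(r_t(*)-r_t(A_t)\big)=\mathbb E\sum_{t=1}^T\delta_t,\qquad \delta_t=\mu_{t,*}-\langle\pi_t,\mu_t\rangle .$$

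The environment *has gaps* $(\Delta_a)_{a\ne*}$ if $\mu_{t,*}-\mu_{t,a}\ge\Delta_a>0$ for all $t$ and $a\neq *$. We then put $\Delta=\min_{a\ne*}\Delta_a$. This includes every i.i.d. bandit with a unique best arm.

A function $f$ is *scale invariant* if $f(c\theta)=f(\theta)$ for all $c>0$. Throughout, $C$ is an absolute constant that may change from line to line. We fix

$$u=10^4,\qquad \kappa=(u+13)^2\le1.003\,u^2 .$$

## 3 Methods

The parameter consists of one nonzero block $\theta_a\in\mathbb R^2$ per arm. A policy is a density $p_\theta(\omega,\xi)$, where $\omega$ includes the arm $A$ to be played. As for Williams' networks of stochastic units, REINFORCE uses the score of everything that was sampled.

> **Algorithm 1: REINFORCE**
>
> **Input:** a step size $\eta\in(0,1/(40u)]$ and unit vectors $\theta_1,\dots,\theta_K$.
>
> **For** $t=1,2,\dots$:
> 1. Sample $(\omega,\xi)\sim p_\theta$, play the arm $A$ in $\omega$, and observe $r=r_t(A)$.
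> 2. Set $\theta\leftarrow\theta+\eta\,(r-11)\,\nabla_\theta\log p_\theta(\omega,\xi)$.

### 3.1 Scale Invariant Action Probabilities

For $k\in\{1,2\}$, the played arm has law

$$\pi_a=\frac{\|\theta_a\|^{2k}}{\sum_b\|\theta_b\|^{2k}} .$$

The polar angle $\varphi_a$ of $\theta_a$ has no effect on the reward.

### 3.2 Auxiliary Outputs

**Noisy probabilities.** Let $Z,Z'$ be fresh independent variables with $\mathbb P(Z>z)=(1+z)^{-5}$ for $z\ge0$. For a positive scale invariant quantity $s(\theta)$, the policy may include $s(\theta)Z$ in $\omega$. This output has a bounded score (Lemma A.1). In both policies, the density $q_\theta(\omega)$ is smooth in $\theta$ and depends only on ratios of block norms.

**Noisy angles.** Given $\omega$, the policy draws independent angles $\xi_a$ with densities proportional to

$$\exp\big(-2m_a(\omega)\,\mathrm{dist}(\xi_a,\varphi_a)\big).$$

Here $\mathrm{dist}$ is distance on the circle, and the *concentration* $m_a(\omega)\ge0$ is a function of $\omega$ alone. The normalizing constants do not depend on $\theta$. So, almost surely,

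$$\nabla_{\theta_a}\log p_\theta(\omega,\xi)=\frac{2\,(x_a\theta_a+\epsilon_am_a\theta_a^\perp)}{\|\theta_a\|^2},\qquad x_a:=\frac{\partial\log q_\theta(\omega)}{\partial\log\|\theta_a\|^2}. \tag{1}$$

The vector $\theta_a^\perp$ is $\theta_a$ rotated by a right angle, and the $\epsilon_a$ are fair signs given $\omega$.

### 3.3 The Two Policies

Roughly speaking, constant concentrations make $\|\theta\|^2$ grow like $\sqrt t$ while the blocks of bad arms stay bounded. For $k=2$, a bad arm is then played with probability of order $1/t$, as desired. It remains to protect a good arm that has fallen behind, so we give unlikely arms a larger concentration.

**The quartic policy ($k=2$).** Draw $A\sim\pi$ and $P=\pi_AZ$, and let $\omega=(A,P)$. With $\tau=(u^2K)^{-2}$, set

$$m_a^2=\kappa\,\big(1+u\,\mathbf 1\{P\le\tau\}\big)\,\mathbf 1\{a=A\}.$$

For $k=1$, the expected update resembles exponential weights, which suits adversarial rewards. But bad arms would be played with probability of order $1/\sqrt t$. We therefore let the norm grow almost linearly while one arm dominates, and compensate the other arms for the smaller step size.

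**The quadratic policy ($k=1$).** Write $o_b=\pi_b/(1-\pi_b)$ for the odds of arm $b$.

1. Draw $A,B\sim\pi$ independently, and $P=\pi_AZ$.
2. If $B\ne A$, draw $B'$ from $\pi$ conditioned on $B'\ne B$, and let $N=o_BZ'$. If $B=A$, there is no $B'$ and $N=0$.

Let $\omega=(A,B,B',P,N)$. Only $A$ is played. We call $A$, $B$ and $B'$ the *drawn* arms, and set

$$m_a^2=\kappa\,\mathbf 1\{a\text{ drawn}\}+\kappa KPN\,\mathbf 1\{a=A\}+h(N)\,\mathbf 1\{a=B\},$$

where $h(n)=Kn^2/\lambda(n)$ and $\lambda(n)=\log(eK\max\{1,n\})$.

Both policies take $O(K)$ operations per round.

## 4 Theoretical Analysis

The analysis rests on two facts.

1. Every block norm stays above a fixed floor, and the total norm never decreases.
2. For each comparator arm there is a nonnegative potential that decreases in proportion to the regret. When the comparator is unlikely, the noise on its own block cancels the large second-order terms.

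### 4.1 Norm Dynamics

Define the weights $w_a=\|\theta_a\|^2/(40\eta)$, their sum $W=\sum_aw_a$, and the loss $\ell=(11-r)/10\in[1,1.1]$. Primes on $w_a$, $W$ and the potentials denote their values in the next round.

**Lemma 4.1.** *For both policies, the following hold in every round.*

1. *The weights satisfy*
$$w_a'=w_a-\ell x_a+e_a,\qquad e_a=\frac{\ell^2(x_a^2+m_a^2)}{4w_a},\qquad W'=W+\sum_ae_a .$$
2. *$w_a\ge u$ for all $a$.*
3. *$\mathbb E_t[\ell x_a]=-\frac k{10}\pi_a(\mu_{t,a}-\langle\pi,\mu_t\rangle)$, and the expected update is $\eta\nabla_\theta\langle\pi(\theta),\mu_t\rangle$.*

From now on we fix a comparator $*$ and write $w=w_*$ and $V=W-w$.

### 4.2 Logarithmic Regret

**Theorem 4.2 (Quartic policy).** *If the environment has gaps $(\Delta_a)$, then for every $T\ge1$, Algorithm 1 with the quartic policy satisfies*

$$R_T(*)\le C\sum_{a\ne*}\frac{\log(eT)}{\Delta_a}+\frac{CK^3}{\Delta}+\frac{K^2}{4\eta}.$$

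For Bernoulli arms with means in $[1/4,3/4]$, the Lai–Robbins bound gives $\liminf_T R_T/\log T\ge\frac3{16}\sum_{a\ne*}1/\Delta_a$ for every consistent algorithm. So the leading term is optimal up to an absolute constant. It also does not depend on $\eta$, whereas the logarithmic bounds for softmax scale as $1/\eta$.

*Proof sketch.* Let $S=\sum_aw_a^2$ and take the potential $F=V+V^2/w$. Its first-order drift is $-\delta_tW^2/(5S)\le-\delta_t/5$. When $*$ holds most of the weight, the second-order terms are of order $\sum_{a\ne*}\sqrt{\pi_a/t}$, and these give the logarithmic term. In every other state they are absorbed once $W$ exceeds a threshold. Since $W$ is monotone, the cost of reaching the threshold is paid only once. The next lemma makes this precise, and Appendix B has the full proof.

**Lemma 4.3.** *In the setting of Theorem 4.2, there is $\beta=CK^{3/2}/\Delta$ such that*

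$$\mathbb E_t[F'-F]\le-\frac{\delta_t}{10}+\frac Ct\sum_{a\ne*}\frac1{\Delta_a}+CK^{3/2}\,\frac WS\,\mathbf 1\{W\le\beta\}.$$

### 4.3 Best of Both Worlds

Let $Q_T=\mathbb E\sum_{t\le T}(1-\pi_{t,*})$ be the expected number of rounds in which $*$ is not played, and let $L_T=\log(T+K/\eta)$.

**Theorem 4.4 (Quadratic policy).** *For every environment, every arm $*$ and every $T\ge1$, Algorithm 1 with the quadratic policy satisfies*

$$R_T(*)\le C\min\Big\{\sqrt{KT}\log K,\ \sqrt{KQ_T}\,L_T\Big\}+\frac{K\log K}{4\eta}.$$

**Corollary 4.5.** *If $R_T(*)\ge\Delta Q_T-M$ for some $\Delta>0$ and $M\ge0$, then*

$$R_T(*)\le\frac{CKL_T^2}{\Delta}+CL_T\sqrt{\frac{KM}{\Delta}}+\frac{K\log K}{2\eta}.$$

An environment with gaps satisfies the hypothesis with $M=0$. If its mean vectors are corrupted by a total expected amount $M_0$ in sup norm, the hypothesis holds with $M=2M_0$. Taking $\eta=1/(40u)$ gives the bounds in the abstract. The adversarial bound is within a factor $\log K$ of the minimax rate (Auer et al., 2002).

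*Proof sketch.* Take the potential $H=W\log(W/w)$, whose first-order drift is exactly $-\delta_t/10$. Fast growth of a dominant block raises the potential of the other arms, and the term $\kappa KPN$ in their concentrations pays for this. What remains is a cost of about $K/W$ per round. The terms $\kappa$ and $h(N)$ make $W$ grow, and they give the first and the second bound respectively. Appendix C has the full proof.

**Lemma 4.6.** *For the quadratic policy,*

$$\mathbb E_t[H'-H]\le-\frac{\delta_t}{10}+\frac{CK}{W}\Big(1+\log K\cdot\mathbf 1\{\pi_*\le1/18\}\Big).$$

**Remark 4.7.** For both policies $\mathbb E_t[W'-W]\le C$, by the first paragraph of Appendix B and by Lemma C.1. Updates are orthogonal to $\theta$, so the stochastic gradient has second moment at most $C/\eta$ in every round. The results therefore do not rely on a variance that grows with time.

## 5 Conclusion

Constant-step REINFORCE can attain regret of the Lai–Robbins order without knowing the gaps. It can also be nearly optimal on stochastic and adversarial rewards at once. The known obstructions for softmax thus do not extend to the update rule in general.

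The results have limits. The constants are large and unoptimized, and the logarithmic bounds need a unique best arm. The proofs use the variance of the auxiliary scores, so they do not apply to the estimator that averages these variables out. We leave open whether a single policy of this kind attains both optimal rates, as Tsallis-INF does.

## References

- E. Amid and M. Warmuth. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.
- S. Arora, Z. Li and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- D. Baudry, E. Johnson, S. Vary, C. Pike-Burke and P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.
- G. Blanc, N. Gupta, G. Valiant and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
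- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- L. Cesani, M. Papini and M. Restelli. How log-barrier helps exploration in policy optimization. arXiv:2603.15001, 2026.
- W. Chung, V. Thomas, M. Machado and N. Le Roux. Beyond variance reduction: understanding the true impact of baselines on policy optimization. *ICML*, 2021.
- S. Ito, T. Tsuchiya and J. Honda. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. *NeurIPS*, 2022.
- S. Labbi, D. Tiapkin, P. Mangold and E. Moulines. Beyond softmax and entropy: convergence rates of policy gradients with f-SoftArgmax parameterization & coupled regularization. arXiv:2601.12604, 2026.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219, 2026a.
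- T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026b.
- Z. Li, S. Bhojanapalli, M. Zaheer, S. Reddi and S. Kumar. Robust training of neural networks using scale invariant architectures. *ICML*, 2022.
- J. Mei et al. Escaping the gravitational pull of softmax. *NeurIPS*, 2020.
- J. Mei et al. Stochastic gradient succeeds for bandits. *ICML*, 2023.
- J. Mei et al. Small steps no more: global convergence of stochastic gradient bandits for arbitrary learning rates. *NeurIPS*, 2024.
- N. Walton and D. Denisov. Regret analysis of a Markov policy gradient algorithm for multiarm bandits. *Math. Oper. Res.*, 2023.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

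## A Useful Lemmas

### A.1 Scores

**Lemma A.1.** *We have $\mathbb P(Z\ge1)=1/32$, $\mathbb P(Z\le z)\le5z$, $\mathbb EZ=1/4$, $\mathbb EZ^2=1/6$ and $\mathbb EZ^4=1$. The derivative of the log-density of $sZ$ with respect to $\log s$ is $\chi-1$, where $\chi=6Z/(1+Z)\in[0,6]$ and $\mathbb E\chi=1$.*

*Proof.* The density of $sZ$ at $n$ is $(5/s)(1+n/s)^{-6}$, which gives the score. Also $\mathbb E(1+Z)^{-1}=5/6$, and $\mathbb EZ^j=j!\,(4-j)!/4!$ for $j\le4$. ∎

Let $\chi'$ be the corresponding variable for $Z'$.

**Lemma A.2.** *For both policies:*

1. *$|x_a|\le13$, $\sum_ax_a=0$ and $\sum_ax_a^2\le338$.*
2. *$m_A^2\ge\kappa$, and $m_a^2\ge\kappa$ whenever $x_a>0$.*
3. *$\mathbb E_t[x_a\mid A]=k(\mathbf 1\{A=a\}-\pi_a)$.*
4. *$\mathbb E_tx_a^2\le48\pi_a(1-\pi_a)$ for the quartic policy. For the quadratic policy, $\mathbb E_tx_a^2\le104\pi_a$ and $\mathbb P_t(a\text{ drawn})\le3\pi_a$.*

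*Proof.* For the quartic policy, Lemma A.1 gives $x_a=2\chi(\mathbf 1\{A=a\}-\pi_a)$. Hence $|x_a|\le12$, $\sum_a|x_a|\le24$ and $\mathbb E_t|x_a|=4\pi_a(1-\pi_a)$. All claims follow.

For the quadratic policy, $B'=c$ has conditional probability $w_c/(W-w_B)$, and $o_B=w_B/(W-w_B)$. Differentiating gives

$$x_a=\chi\,(\mathbf 1\{A=a\}-\pi_a)+(\mathbf 1\{B=a\}-\pi_a)+\mathbf 1\{B\ne A\}\,y_a,$$

where

$$y_B=\chi'-1,\qquad y_a=\mathbf 1\{B'=a\}-\frac{\chi'\pi_a}{1-\pi_B}\quad(a\ne B).$$

Thus $|x_a|\le6+1+6$, $\sum_a|x_a|\le12+2+12$ and $\sum_ax_a=0$, which proves part 1. If $a$ is not drawn, every term is nonpositive, which proves part 2. Given $A$, the last two terms have mean zero, which proves part 3.

For part 4, note that $\mathbb P_t(B=b\ne A)=\pi_b(1-\pi_b)$. So both $\mathbb P_t(B'=a)$ and $\mathbb E_t[\mathbf 1\{B\notin\{A,a\}\}\chi'\pi_a/(1-\pi_B)]$ equal $\sum_{b\ne a}\pi_b\pi_a\le\pi_a$. The first two terms of $x_a$, and the case $B=a$ of the third, each contribute at most $2\pi_a$ to $\mathbb E_t|x_a|$. Hence $\mathbb E_t|x_a|\le8\pi_a$ and $\mathbb E_tx_a^2\le104\pi_a$. ∎

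### A.2 Norms

*Proof of Lemma 4.1.* By (1), the new block is

$$\theta_a-\frac{\ell}{2w_a}\big(x_a\theta_a+\epsilon_am_a\theta_a^\perp\big).$$

Part 1 follows from Pythagoras' theorem and $\sum_ax_a=0$.

Initially $w_a=1/(40\eta)\ge u$. If $x_a\le0$, then $w_a'\ge w_a$. If $x_a>0$, Lemma A.2 and the AM–GM inequality give

$$w_a'\ge w_a+\frac{\ell^2\kappa}{4w_a}-13\ell\ge\ell(\sqrt\kappa-13)\ge u .$$

This proves part 2.

Given $A$, the loss is independent of the auxiliary outputs. So Lemma A.2(3) gives the formula for $\mathbb E_t[\ell x_a]$. The signs $\epsilon_a$ are fair, so the mean update of block $a$ is $2k\eta\,\pi_a(\mu_{t,a}-\langle\pi,\mu_t\rangle)\theta_a/\|\theta_a\|^2$. This equals $\eta\nabla_{\theta_a}\langle\pi,\mu_t\rangle$. ∎

**Lemma A.3.** *Let $d_t=\kappa/(4w_{A_t})$. Then $d_t\le W_{t+1}-W_t$, $d_t\le W_t/4$ and $W_t^2\ge\kappa t/2$. For every $\beta>0$,*

$$\sum_{t\le T}d_t\,\mathbf 1\{W_t\le\beta\}\le2\beta .$$

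*Proof.* We have $d_t\le e_{A_t}$ and $d_t\le\kappa/(4u)\le u/2\le W_t/4$. Also $W_{t+1}^2\ge W_t^2+2W_td_t\ge W_t^2+\kappa/2$, and $W_1^2\ge4u^2\ge\kappa/2$. The rounds with $W_t\le\beta$ form an initial segment. If its last round up to $T$ is $s$, the sum is at most $W_s+d_s\le2\beta$. ∎

### A.3 Splitting a Round

Put

$$z=\frac{\ell x_*}{w},\qquad\hat w=w(1-z),\qquad\hat V=W-\hat w,\qquad D=\sum_{a\ne*}e_a .$$

Since $|\ell x_a|/w_a\le14.3/u$ for all $a$, we have $|z|\le0.002$ and $\hat V>0$. We split each round into three moves:

$$(w,V)\ \xrightarrow{\ \mathrm I\ }\ (\hat w,\hat V)\ \xrightarrow{\ \mathrm{II}\ }\ (\hat w+e_*,\hat V)\ \xrightarrow{\ \mathrm{III}\ }\ (\hat w+e_*,\hat V+D).$$

Move I preserves $W$. Both potentials are decreasing in $w$ for fixed $V$, so Move II never increases them.

## B Omitted Proofs for the Quartic Policy

Here $\pi_a=w_a^2/S$ and $W^2/K\le S\le W^2$. Since $\ell^2/4\le0.3025$, we always have

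$$D\le W'-W\le0.3025\,\frac{338+\kappa(1+u)}u\le\kappa .$$

*Proof of Lemma 4.3.* We first bound the three moves.

**Move I.** Write $F=W^2/w-W$ and use $(1-z)^{-1}-1\le z+2z^2$. By Lemmas 4.1(3) and A.2(4), the expected change is at most

$$-\frac{\delta_tW^2}{5S}+\frac{120\,W^2(1-\pi_*)}{wS}. \tag{2}$$

**Move II.** The potential decreases by exactly

$$\frac{\hat V^2e_*}{\hat w(\hat w+e_*)}. \tag{3}$$

**Move III.** The potential increases by

$$D+\frac{2\hat VD+D^2}{\hat w+e_*}\le\frac{D\,(2W+\kappa)}{0.998\,w}. \tag{4}$$

Let $\alpha_a=\mathbb P(\pi_aZ\le\tau)\le\min\{1,5\tau/\pi_a\}\le\sqrt{5\tau/\pi_a}$. Then $w_a\alpha_a\le\sqrt{5\tau S}\le\sqrt5\,W/(u^2K)$. Using $\pi_a/w_a=w_a/S$, we get

$$\mathbb E_tD\le\frac{0.3025}S\sum_{a\ne*}w_a(48+\kappa+\kappa u\alpha_a)\le\min\Big\{\frac{CV}S,\ \frac{0.303\,\kappa W}S\Big\}. \tag{5}$$

We also have $1-\pi_*\le2V/W$. This is trivial for $V\ge w$, and otherwise $1-\pi_*\le V^2/(V^2+w^2)\le V/W$.

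Now combine (2), (4) and (5), using $\kappa\le CW$, $\delta_t\ge0$ and $W^2\ge S$. For an absolute constant $C_1$,

$$\mathbb E_t[F'-F]\le-\frac{\delta_t}{10}+\rho,\qquad\rho:=\frac{C_1WV}{wS}-\frac{\delta_tW^2}{10S}. \tag{6}$$

We distinguish three cases.

*Case 1: $V\le w$.* Then $W/w\le2$, and $S\ge W^2/4\ge\kappa t/8$ by Lemma A.3. Since $\delta_t\ge\sum_{a\ne*}\Delta_a\pi_a$,

$$\rho\le\sum_{a\ne*}\Big(2C_1\sqrt{\frac{\pi_a}S}-\frac{\Delta_a\pi_a}{10}\Big)\le\frac{10C_1^2}S\sum_{a\ne*}\frac1{\Delta_a}\le\frac Ct\sum_{a\ne*}\frac1{\Delta_a}.$$

*Case 2: $V>w$ and $\pi_*>\tau$.* Put $J=\sqrt{K/\tau}=u^2K^{3/2}$. Then $w\ge\sqrt{\tau S}\ge W/J$. Let $S_-=S-w^2$, so that $S_-\ge V^2/K\ge W^2/(4K)$. Since $w\le W/2$ and $J\ge2K$,

$$w(1-\pi_*)=\frac{wS_-}{w^2+S_-}\ge\frac12\min\Big\{w,\frac{S_-}w\Big\}\ge\frac W{2J}.$$

Together with $\delta_t\ge\Delta(1-\pi_*)$, this gives

$$\rho\le\frac{W^2}{wS}\Big(C_1-\frac{\Delta W}{20J}\Big).$$

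So $\rho\le0$ if $W\ge20C_1J/\Delta$, and $\rho\le C_1JW/S$ otherwise.

*Case 3: $\pi_*\le\tau$.* If $W<100\kappa$, then $V/w\le C$, and (6) gives $\rho\le CW/S$.

Suppose instead that $W\ge100\kappa$. We now use Move II in place of (6). By (4) and (5), the second term of (2) and the expected cost of Move III sum to at most

$$\Big(\frac{120}\kappa+\frac{2.01\cdot0.303}{0.998}\Big)\frac{\kappa W^2}{wS}\le0.62\,\frac{\kappa W^2}{wS}.$$

The event $\{A=*,\ Z\le1\}$ has probability $\frac{31}{32}\,w^2/S$. On it $P\le\tau$, so $e_*\ge e_0:=\kappa u/(4w)$. Moreover $w\le\sqrt\tau\,W$, so $\hat V\ge0.999W$. Expression (3) is increasing in $e_*$, and its expectation is therefore at least

$$\frac{31}{32}\cdot\frac{0.999^2}{1.002^2}\cdot\frac{W^2}{wS}\Big(\frac1{w^2}+\frac1{we_0}\Big)^{-1}\ge0.9\,\frac{\kappa W^2}{wS}.$$

The last step uses $w^{-2}+(we_0)^{-1}\le u^{-2}+4/(\kappa u)\le1.004/\kappa$. The gain exceeds the cost, so $\mathbb E_t[F'-F]\le-\delta_t/5$.

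The lemma follows with $\beta=\max\{20C_1J/\Delta,\ 100\kappa\}$, which is at most $CK^{3/2}/\Delta$ because $\Delta\le1$. ∎

*Proof of Theorem 4.2.* We have $\mathbb E_td_t=\kappa W/(4S)$. Lemma A.3 therefore gives

$$\mathbb E\sum_{t\le T}\frac{W_t}{S_t}\,\mathbf 1\{W_t\le\beta\}\le\frac{8\beta}\kappa .$$

Sum Lemma 4.3 over $t\le T$. Since $F\ge0$ and $F_1=K(K-1)/(40\eta)$,

$$\frac{R_T(*)}{10}\le\frac{K^2}{40\eta}+C\sum_{a\ne*}\frac{\log(eT)}{\Delta_a}+\frac{CK^3}\Delta. \qquad∎$$

## C Omitted Proofs for the Quadratic Policy

Here $\pi_a=w_a/W$. The floor $w_a\ge u$ gives $W\ge Ku$ and $W-w_b\ge Ku/2$. Consequently, for every $b$,

$$o_b\le\frac{2W}{Ku},\qquad\frac{h(o_b)}{w_b}\le\frac{Ko_b}{W-w_b}\le W,\qquad1\le\lambda(o_b)\le\log(eW). \tag{7}$$

We will also use the identity

$$\mathbb P_t(B=b\ne A)\,\frac{h(o_b)}{w_b}=\frac KW\cdot\frac{\pi_bo_b}{\lambda(o_b)}. \tag{8}$$

**Lemma C.1 (Norm growth, upper bound).** *We have $\mathbb E_t[W'-W]\le C$ and*

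$$\mathbb E_t\Big[D+\frac{D^2}W\Big]\le\frac{60\kappa K}W+\frac{8K}W\sum_{b\ne*}\frac{\pi_bo_b}{\lambda(o_b)} .$$

*Proof.* Both $h$ and $\lambda$ are nondecreasing, so $h(oz)\le\max\{1,z^2\}h(o)$. Since $e_a\le(x_a^2+m_a^2)/w_a$,

$$D\le G_1+G_2ZZ'+G_3\max\{1,Z'^2\},$$

where

$$G_1=\sum_a\frac{x_a^2+\kappa\mathbf 1\{a\text{ drawn}\}}{w_a},\quad G_2=\mathbf 1\{B\ne A\}\frac{\kappa Ko_B}W,\quad G_3=\mathbf 1\{B\notin\{A,*\}\}\frac{h(o_B)}{w_B}.$$

By Lemma A.2 and (7), $G_1\le4\kappa/u\le4W$, $G_2\le2\kappa/u\le2W$ and $G_3\le W$. By Lemma A.2 and (8),

$$\mathbb E_tG_1\le\frac{4\kappa K}W,\qquad\mathbb E_tG_2=\frac{\kappa K}W\sum_b\pi_b^2\le\frac{\kappa K}W,\qquad\mathbb E_tG_3=\frac KW\sum_{b\ne*}\frac{\pi_bo_b}{\lambda(o_b)}.$$

The variables $G_2$ and $G_3$ are independent of $Z,Z'$. The moments in Lemma A.1 and the inequality $(a+b+c)^2\le3(a^2+b^2+c^2)$ give

$$\mathbb E_t[D+D^2/W]\le13\,\mathbb E_tG_1+\mathbb E_tG_2+8\,\mathbb E_tG_3,$$

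which proves the second claim. The same decomposition bounds $W'-W$ if $B=*$ is allowed in $G_3$. All three means are then at most $C$, by (7) and $W\ge Ku$. ∎

*Proof of Lemma 4.6.* Let

$$L=\log\frac1{\pi_*},\qquad\Gamma=\sum_{b\ne*}\pi_bo_b,\qquad\Lambda=\frac1{\pi_*}+K\Gamma .$$

From $\log s\le s-1$ we get, for every $y>0$,

$$2+L\le\log(ey)+\frac1{y\pi_*}. \tag{9}$$

View $H=(w+V)\log(1+V/w)$ as a function of $(w,V)$. At a point with $p=w/(w+V)$,

$$\partial_VH=1+\log\frac1p,\qquad\partial_wH=1+\log\frac1p-\frac1p\le0 .$$

Moreover $\partial_wH\le-1/(2p)$ when $p\le1/6$.

**Move I.** The change is $-W\log(1-z)\le W(z+z^2)$. By Lemmas 4.1(3) and A.2(4), its mean is at most $-\delta_t/10+126/(W\pi_*)$.

**Move III.** Along this move, $\partial_VH\le1+\log((W+D)/\hat w)\le2+L+D/W$. So the increase is at most $(2+L)(D+D^2/W)$. Applying (9) with $y=K\max\{1,o_b\}$ gives

$$\frac{K(2+L)\,o_b}{\lambda(o_b)}\le Ko_b+\frac1{\pi_*}.$$

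Multiply by $\pi_b$, sum over $b\ne*$, and apply Lemma C.1. Moves I and III together have mean at most

$$-\frac{\delta_t}{10}+\frac{134\,\Lambda+60\kappa K(2+L)}W. \tag{10}$$

If $\pi_*>1/18$, then $o_b\le18$ for all $b\ne*$. So $\Lambda\le CK$ and $L\le C$, and the lemma follows from (10).

**Move II.** Now let $\pi_*\le1/18$. By the definition of the concentrations,

$$e_*\ge\tilde e:=\mathbf 1\{A=*\}\,\frac\kappa{4w}\Big(1+K\pi_*o_B\,\mathbf 1\{B\ne*,\ Z\ge1,\ Z'\ge1\}\Big).$$

By (7), $\tilde e\le\kappa/(4u)+\kappa/(2u)\le w$. While the comparator's weight rises from $\hat w$ to $\hat w+\tilde e$, it stays below $3w$ and the total weight is at least $W$. So $p\le3\pi_*\le1/6$ on this segment, and Move II decreases $H$ by at least $\tilde e/(6\pi_*)$. With $c=2^{-15}$, the expected decrease is at least

$$\frac\kappa{24W}\Big(\frac1{\pi_*}+2^{-10}K\Gamma\Big)\ge\frac{c\kappa\Lambda}W .$$

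Since $c\kappa\ge268$, half of this gain cancels the term $134\Lambda/W$ in (10). By (9) with $y=120K/c$,

$$60\kappa K(2+L)\le CK\log(eK)+\frac{c\kappa}{2\pi_*},$$

and the other half of the gain cancels the last term. ∎

**Lemma C.2 (Norm growth, lower bound).** *For any indicators $I_t$ determined by the past,*

$$\mathbb E\sum_{t\le T}\frac{KI_t}{W_t}\le C\Big(K\,\mathbb E\sum_{t\le T}I_t\Big)^{1/2}. \tag{11}$$

*In addition,*

$$\mathbb E\sum_{t\le T}\frac K{W_t}\le CL_T\sqrt{KQ_T}. \tag{12}$$

*Proof.* Here $\mathbb E_td_t=\kappa K/(4W_t)$. Split the rounds according to whether $W_t\le\beta$. By Lemma A.3, the left side of (11) is at most $(K/\beta)\,\mathbb E\sum_tI_t+8\beta/\kappa$. Optimizing over $\beta$ proves (11).

For (12), let

$$\tilde d_t=\mathbf 1\{B=*\ne A,\ Z'\ge1\}\,\frac{h(o_*)}{4w}.$$

Then $W'-W\ge d_t+\tilde d_t$, and both terms are at most $W/4$. So $\log(W'/W)\ge(d_t+\tilde d_t)/(2W)$. By (7) and (8),

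$$\mathbb E_t\log\frac{W'}W\ge\frac{K(1+\pi_*o_*)}{256\,W^2\log(eW)}\ge\frac K{512\,W^2(1-\pi_*)\log(eW)}.$$

The second step uses $(1-\pi_*)(1+\pi_*o_*)=1-\pi_*+\pi_*^2\ge1/2$. Multiply by $\log(eW_t)$ and sum over $t$. Since $W_t$ is nondecreasing,

$$\mathbb E\sum_{t\le T}\frac K{W_t^2(1-\pi_{t,*})}\le512\,\mathbb E\log^2(eW_{T+1})\le CL_T^2 .$$

The last step uses the concavity of $\log^2(es)$ on $s\ge1$, together with $\mathbb EW_{T+1}\le K/(40\eta)+CT$ from Lemma C.1. Finally, by the Cauchy–Schwarz inequality,

$$\mathbb E\sum_{t\le T}\frac K{W_t}\le\Big(\mathbb E\sum_{t\le T}\frac K{W_t^2(1-\pi_{t,*})}\Big)^{1/2}(KQ_T)^{1/2}. \qquad∎$$

*Proof of Theorem 4.4.* Let $I_t=\mathbf 1\{\pi_{t,*}\le1/18\}$. Sum Lemma 4.6 over $t\le T$. Since $H\ge0$ and $H_1=K\log K/(40\eta)$,

$$R_T(*)\le\frac{K\log K}{4\eta}+C\,\mathbb E\sum_{t\le T}\frac K{W_t}+C\log K\cdot\mathbb E\sum_{t\le T}\frac{KI_t}{W_t}.$$

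By (11), both expectations are at most $C\sqrt{KT}$, which gives the first bound. For the second bound, apply (12) to the first expectation and (11) to the second, using $\mathbb E\sum_tI_t\le2Q_T$ and $\log K\le L_T$. ∎

*Proof of Corollary 4.5.* We may assume $R:=R_T(*)\ge0$. Let $a=C\sqrt K\,L_T$ and $R_0=K\log K/(4\eta)$. Theorem 4.4 and $Q_T\le(R+M)/\Delta$ give

$$R\le R_0+a\sqrt{\frac R\Delta}+a\sqrt{\frac M\Delta}\le R_0+\frac R2+\frac{a^2}{2\Delta}+a\sqrt{\frac M\Delta}.$$

Rearranging proves the claim. ∎
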